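# A Short Proof That Adaptively Collected Data Have Negative Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that favors the options that have looked best so far will, on average, underestimate every option. Nie, Tian, Taylor and Zou (2018) proved this under two conditions on the selection rule, *Exploit* and *Independence of Irrelevant Options*. We give a short proof of their theorem, including the case of equality, assuming only finite means. We multiply the centered sum of an option's samples by a weight defined through one backward recursion, and check that the product is a supermartingale. The proof needs neither a coupling of two runs nor a correlation inequality. It also expresses the bias exactly as a sum of nonpositive terms, and it extends the inequality to dependent samples.

## 1 INTRODUCTION

In an adaptive clinical trial or an online experiment, early outcomes decide where later observations are taken. The resulting data are often reused to estimate the mean of each option. The sample average is then a ratio whose denominator depends on the values in its numerator, so it need not be unbiased.

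Nie et al. (2018) showed that for a large class of procedures the bias is never positive. The informal reason is that a lucky start is diluted by further samples, while an unlucky start tends to stay. The difficulty is that changing one sample can change every later decision. Earlier proofs handle this by following two runs of the procedure side by side.

**Our contributions.** We give a proof in which the effect of a sample on later decisions never has to be traced. We measure the procedure, one round at a time, against a *blind rule* that acts as if every sample of the option under study were equal to its true mean. The argument has two steps, a one-line induction and one conditional expectation. The same computation settles the case of equality and gives an exact formula for the bias. The complete proof is in Appendix A and relies on no outside result.

**Related works.** Starr and Woodroofe (1968) determined the sign of the bias of a sample mean stopped at a boundary. Xu et al. (2013) observed negative bias in bandit algorithms and explained it informally. Bowden and Trippa (2017) expressed the bias through the covariance of the sample mean and the sample size.

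The theorem, its two conditions, and the picture of lucky and unlucky histories are taken from Nie et al. (2018). Their proof fixes all randomness except the samples of one option, and combines a comparison of sample paths with an extremal argument over allocation maps.

The simplest earlier proof we know is that of Shin, Ramdas and Rinaldo (2019). It has two stages. A comparison of paths, adapted from Nie et al., shows that raising one sample cannot lower the final sample size (their Fact 3). This monotonicity then determines the sign of the bias (their Theorem 7). That theorem also covers adaptive stopping and adaptively chosen options, which we do not treat, but it does not state a condition for equality. Shin, Rinaldo and Ramdas (2020) extend the approach to conditional bias.

Two devices that we use are known from other settings. Evaluating one policy with the value function of another is the idea of the performance difference lemma (Kakade and Langford, 2002). Substituting true means for sample means in a bandit rule underlies fluid approximations, which Wang, Chen and Lu (2026) refine to find the asymptotic bias of index algorithms. We have not seen these devices used to prove the theorem below.

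## 2 NEGATIVE BIAS FOLLOWS FROM A SUPERMARTINGALE

**Model of data collection.** We work in the model of Nie et al. There are $K\ge 2$ distributions with finite means $\mu_1,\dots,\mu_K$. The $i$-th selection of distribution $k$ reveals a sample $X_i^{(k)}$ from it, and all these samples are independent. The history $\Lambda_t$ consists of the $K$ lists of samples revealed in the first $t$ rounds. Round $t+1$ selects distribution $f(\Lambda_t,\omega_t)$, where $f$ is measurable and the seeds $\omega_t$ are i.i.d. and independent of the samples.

Let $N_t^{(k)}$ be the length of the $k$-th list and $\overline{X_t^{(k)}}$ its average. We assume $N_T^{(k)}\ge1$ almost surely at the horizon $T$, so that the average is defined. When $k$ is fixed, we write a history as $(x,y)$, where $x$ is the $k$-th list and $y$ collects the other lists. Their numbers of samples are $|x|$ and $|y|$.

**Example.** Greedy samples each distribution once and afterwards selects one with the largest average, breaking ties by lowest index. It has both of the following properties.

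**Definition 1 (Exploit).** For all $k$, $y$ and $\omega$, if $x$ and $x'$ have the same length and the average of $x$ is at most that of $x'$, then $f((x,y),\omega)=k$ implies $f((x',y),\omega)=k$.

**Definition 2 (Independence of Irrelevant Options, IIO).** For all $k$ and $y$, the law of $f((x,y),\omega)$ given $f((x,y),\omega)\neq k$ is the same for every list $x$ for which this event has positive probability.

**Estimation bias.** The following is Theorem 1 of Nie et al., together with the easy converse of its equality condition.

**Theorem 1.** *If $f$ satisfies Exploit and IIO, then for all $k$ and $T$,*

$$\mathbb E\Big[\overline{X_T^{(k)}}\Big]\le\mu_k .$$

*Equality holds if and only if $N_T^{(k)}$ is independent of $(X_1^{(k)},\dots,X_T^{(k)})$.*

The last sentence makes precise the condition that the sample size does not depend on the values observed from $k$. Appendix B derives a pathwise form of it. For $K=2$, IIO holds automatically, so Proposition 2 of Nie et al. is included.

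*Idea of the proof.* Fix $k$ and drop it from the notation. Let $Y_t$ be the lists of the other distributions after round $t$, and put

$$M_t=\sum_{i=1}^{N_t}(X_i-\mu),\qquad p(x,y)=\Pr_\omega\big[f((x,y),\omega)=k\big],\qquad b(n,y)=p\big((\underbrace{\mu,\dots,\mu}_{n}),\,y\big).$$

The actual rule selects $k$ with probability $P_t=p(\Lambda_t)$. The blind rule would select it with probability $B_t=b(N_t,Y_t)$. Applied to the observed list and the constant list, Exploit gives

$$P_t\ge B_t\ \text{ if } M_t\ge0,\qquad\qquad P_t\le B_t\ \text{ if } M_t\le 0. \tag{1}$$

If the blind rule took over after round $t$, the expected final error would be $M_tW_t$, where $W_t$ is the expected value of $1/N_T$ under that rule. Selecting $k$ lowers this weight, and passing over $k$ raises it on average. By (1), the actual rule therefore shrinks the weight when $M_t$ is positive and enlarges it when $M_t$ is negative. In both cases $M_tW_t$ drifts downward. It starts at $0$ and ends at $\overline{X_T}-\mu$.

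The argument uses less than the theorem assumes.

**Proposition 1.** *Consider any data collection process adapted to a filtration $(\mathcal F_t)$, with $N_T\ge1$ and integrable samples from $k$. Suppose that:*

1. *given $\mathcal F_t$ and that round $t+1$ selects $k$, the new sample has mean $\mu$;*
2. *given $\mathcal F_t$ and that round $t+1$ does not select $k$, the law of $Y_{t+1}$ is a fixed measurable function of $Y_t$;*
3. *the conditional probability $P_t$ of selecting $k$ given $\mathcal F_t$ satisfies (1), with $B_t=b(N_t,Y_t)$ for some measurable $b$ with values in $[0,1]$.*

*Then $\mathbb E[\overline{X_T}]\le\mu$.*

Thus the samples of $k$ may be dependent, and the sample size need not be monotone in them. For instance, sample two Gaussians once each, and give the third and last round to the first one exactly when $\mu<X_1<\mu+1$. Proposition 1 applies with $b=0$ in that round, although $N_3$ is not monotone in $X_1$.

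## 3 AN EXACT FORMULA FOR THE BIAS

Let $w(n,y)$ be the expected value of $1/\max(N_T,1)$ when the blind rule is run to the horizon from $n$ samples of $k$ and other lists $y$. Let $y^+$ be the random state of the other lists after they receive one more sample. Then

$$\Delta(n,y)=\mathbb E\,w(n,y^+)-w(n+1,y)$$

measures how much one decision matters for the final sample size.

**Proposition 2.** *Under the assumptions of Theorem 1 or Proposition 1, $\Delta\ge0$ and*

$$\mathbb E\big[\overline{X_T}\big]-\mu=-\sum_{t=0}^{T-1}\mathbb E\Big[\,|M_t|\cdot|P_t-B_t|\cdot\Delta(N_t,Y_t)\Big].$$

A round contributes exactly when the running average is wrong, the error affects the decision, and the decision affects the final sample size. This is a quantitative form of what Nie et al. call consequential competition.

**Analytic example.** Run Greedy on two Bernoulli distributions with $0<\mu_1,\mu_2<1$ and $T=3$. Only $t=2$ contributes, and there $\Delta=1-\frac12=\frac12$. For $k=1$, the actual and blind rules disagree only when both samples are $1$, and then $|M_2|=1-\mu_1$. For $k=2$, they disagree only when both samples are $0$, and then $|M_2|=\mu_2$. The two biases are therefore

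$$-\tfrac12\,\mu_1\mu_2\,(1-\mu_1)\qquad\text{and}\qquad-\tfrac12\,(1-\mu_1)(1-\mu_2)\,\mu_2,$$

in agreement with Section 3 of Nie et al.

## 4 DISCUSSION

The earlier proofs study the final sample size as a function of the samples. They first rebuild the process so that two runs can share their randomness, and then show that the run with worse samples cannot overtake the other. A further argument turns this into a sign for the bias. At a fixed horizon, that last stage can be reduced to Chebyshev's correlation inequality, applied to one sample at a time.

Here the weights do not involve the samples of $k$. There is no monotonicity in the samples to establish and no correlation to bound, because each new sample simply averages out. What remains of the comparison of paths is the single line (4) below, which holds for any function $b$ with values in $[0,1]$. Exploit enters only through (1).

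The blind rule depends on the unknown mean, so Proposition 2 is not itself a debiasing method. We leave open whether estimating its terms gives a useful correction.

## A Proofs of the main results

**Proof of Theorem 1.** We use $M_t$, $P_t$, $B_t$ and (1) from Section 2. By IIO, a round that does not select $k$ turns the other lists $y$ into random lists $y^+$ whose law depends on $y$ alone.

**Step 1: the weights.** Let $\varphi$ be a nonincreasing function on $\{0,\dots,T\}$. Put $w(n,y)=\varphi(n)$ when $n+|y|=T$. For $n+|y|<T$, define recursively

$$w(n,y)=b(n,y)\,w(n+1,y)+\big(1-b(n,y)\big)\,\mathbb E\,w(n,y^+). \tag{2}$$

We claim that for $n+|y|<T$,

$$w(n+1,y)\le w(n,y)\le\mathbb E\,w(n,y^+). \tag{3}$$

By (2), the middle term is a convex combination of the outer terms, so it suffices to compare those. If $n+|y|=T-1$, they are $\varphi(n+1)\le\varphi(n)$. Otherwise, downward induction on $n+|y|$ gives (3) at $(n+1,y)$ and at $(n,y^+)$, so

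$$w(n+1,y)\le\mathbb E\,w(n+1,y^+)\le\mathbb E\,w(n,y^+). \tag{4}$$

This proves (3). In particular, $\Delta(n,y):=\mathbb E\,w(n,y^+)-w(n+1,y)\ge0$.

**Step 2: the drift.** Put $W_t=w(N_t,Y_t)$ and $D_t=(P_t-B_t)\,\Delta(N_t,Y_t)$. By (1) and Step 1, $M_tD_t\ge0$. Selecting $k$ adds an independent term of mean zero to $M_t$, and any other selection leaves $M_t$ unchanged. Hence, with $(n,y)=(N_t,Y_t)$,

$$\mathbb E[M_{t+1}W_{t+1}\mid\Lambda_0,\dots,\Lambda_t]=M_t\Big(P_t\,w(n+1,y)+(1-P_t)\,\mathbb E\,w(n,y^+)\Big)=M_t\,(W_t-D_t), \tag{5}$$

where the last equality uses (2). All terms are integrable because $w$ is bounded. Since $M_0=0$ and $W_T=\varphi(N_T)$, taking expectations and summing gives

$$\mathbb E\big[M_T\,\varphi(N_T)\big]=-\sum_{t=0}^{T-1}\mathbb E[M_tD_t]\le0. \tag{6}$$

For $\varphi(n)=1/\max(n,1)$, the left side is $\mathbb E[\overline{X_T}]-\mu$. This proves the inequality.

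**The case of equality.** Let $X=(X_1,\dots,X_T)$. If $N_T$ is independent of $X$, conditioning on $N_T$ shows that the bias is zero. Conversely, suppose the bias is zero. Since $\frac1n=\sum_{j\ge n}\frac1{j(j+1)}$,

$$0=\sum_{j\ge1}\frac{\mathbb E\big[M_T\,\mathbb I(N_T\le j)\big]}{j(j+1)} .$$

Each term is nonpositive by (6), so each is zero. Fix $j\ge1$ and take $\varphi(n)=\mathbb I(n\le j)$. Then (6) forces $M_tD_t=0$ almost surely for every $t$. By (1), $D_t=0$ wherever $M_t=0$, so $D_t=0$ almost surely.

The next seed and the unrevealed samples of the other distributions are independent of $(\Lambda_t,X)$. So $\mathbb E[W_{t+1}\mid\Lambda_t,X]$ is the large bracket in (5), which equals $W_t-D_t=W_t$. Therefore

$$\Pr[N_T\le j\mid X]=\mathbb E[W_T\mid X]=W_0,$$

which is a constant. This holds for every $j$, so $N_T$ is independent of $X$. ∎

**Proof of Proposition 1.** Assumption 2 defines $y^+$, and Step 1 holds for any $b$ with values in $[0,1]$. Assumptions 1 and 2 give (5) conditionally on $\mathcal F_t$, and assumption 3 gives $M_tD_t\ge0$. Thus (6) holds, and we take $\varphi(n)=1/\max(n,1)$. ∎

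**Proof of Proposition 2.** For $\varphi(n)=1/\max(n,1)$, recursion (2) defines the function $w$ of Section 3, and Step 1 gives $\Delta\ge0$. The formula is (6), because $M_t(P_t-B_t)=|M_t|\,|P_t-B_t|$ by (1). ∎

## B Remarks on the model

**Initial samples.** Bandit algorithms usually begin by sampling each distribution once. This can be made part of $f$: while some list is empty, select the first empty one. Exploit is preserved because this choice ignores the sample values. For IIO, suppose $k$ is passed over. If $y$ has an empty list, the first such list is selected, whatever $x$ is. If $y$ has none, then $x$ is nonempty too, and the original rule applies.

**Rules with a restricted domain.** A rule may be defined only for samples in a set $S$ that carries distribution $k$, such as $\{0,1\}$, and $\mu$ may lie outside $S$. In that case take

$$b(n,y)=\sup\Big\{p(x,y):x\in S^n,\ \textstyle\sum_i x_i\le n\mu\Big\}.$$

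The set is nonempty because $S$ has a point at most $\mu$. Exploit again gives (1), and the proof is unchanged.

**Measurability.** By Exploit, $p(x,y)$ is a nondecreasing function of the average of $x$ when $|x|$ is fixed. So the supremum above, and the search for a list $x$ with $p(x,y)<1$, can be restricted to a countable family of lists that does not depend on $y$. Hence $b$ and the law of $y^+$ are measurable in $y$. If $p(x,y)=1$ for every $x$, define $y^+$ by sampling any fixed distribution other than $k$.

**The pathwise form of equality.** Nie et al. reach their equality condition after fixing all randomness other than the samples of $k$. That form also follows from Appendix A. Generate in advance the chain $y_0=\varnothing$, $y_{m+1}=y_m^+$, independently of $X$ and the seeds. In round $t+1$, sample $k$ if $f(\Lambda_t,\omega_t)=k$, and otherwise advance the chain. By IIO, this process has the original law.

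Let $\Theta$ consist of the chain and the seeds. Given $\Theta$, the proof applies as written with

$$p(x,y)=\mathbb I\big(f((x,y),\omega_{|x|+|y|})=k\big)$$

and with $y^+$ deterministic. Thus $\mathbb E[\overline{X_T}\mid\Theta]\le\mu$, and zero bias forces equality for almost every $\Theta$. Given such a $\Theta$, the count $N_T$ is a function of $X$ that is independent of $X$. It is therefore almost surely constant.

**IIO must compare lists of different lengths.** Definition 2 lets $x$ have any length, which is how Nie et al. use it in Property 1 of their proof. The theorem would be false if only lists of equal length were compared.

To see this, take $K=3$ and $T=6$, with distribution 1 uniform on $\{-1,1\}$. After one sample from each distribution, select 1 if its sample is positive and 2 otherwise. Afterwards select 3 at the counts $(2,1,1)$ and $(2,1,2)$, and select 1 at all other counts. This rule satisfies Exploit and the equal-length version of IIO. A first sample of $1$ leads to $N_6^{(1)}=2$, and a first sample of $-1$ leads to $N_6^{(1)}=3$. The bias of distribution 1 is $\frac12\cdot\frac12-\frac12\cdot\frac13=\frac1{12}>0$.
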